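# A direct proof of the criterion for spurious permitted sets under strong lateral inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Hahnloser and Seung constructed a threshold-linear network in which overlapping groups of neurons compete. Their main theorem concerns self-excitation $\alpha<1$ and lateral inhibition $\beta>1-\alpha$. It says that the network has a spurious permitted set exactly when the group membership is degenerate. We prove this theorem from the definitions, without the eigenvalue criterion for permitted sets, the interlacing theorem or induction. If two active neurons inhibit each other, a small transfer of activity between them lowers the energy, and the network cannot come back. The argument needs no separate treatment of silent neurons that sit exactly at threshold, where the dynamics cannot be linearized.

---

Xie, Hahnloser and Seung [1, 2] store groups of neurons in a network by removing the inhibition inside each group. The main result of [1], its Theorem 2, determines when the network also stores sets that lie in no group. The proof there rests on two results from the general theory of permitted sets [3, 4]. The first decides whether a set is permitted from the eigenvalues of its synaptic submatrix. The second, a consequence of eigenvalue interlacing, passes from a forbidden set to its supersets. A two-neuron eigenvalue calculation and an induction complete the argument. Curto, Degeratu and Itskov [5, 6] later described the permitted sets of related networks in terms of cliques, again through the eigenvalue criterion.

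Here we prove the theorem under its original hypotheses, $\alpha<1$ and $\beta>1-\alpha$, without that theory. We evaluate the energy at two points near a steady state, write down one triangular linear system, and take a minimal set. These tools are known. The energy is the Lyapunov function of [1, 3], and the transfer of activity is the weight-shifting device of Motzkin and Straus [7]. Our contribution is to use them to bypass the spectral theory.

## 1 Basic definitions

There are $N$ neurons and $m\ge1$ nonempty groups, which may overlap. Write $\xi_i^a=1$ if neuron $i$ lies in group $a$, and $\xi_i^a=0$ otherwise. As in [1], each neuron lies in some group. The inhibitory connections are

$$J_{ij}=\prod_{a=1}^m(1-\xi_i^a\xi_j^a).\tag{1}$$

Thus $J_{ij}=0$ when $i$ and $j$ share a group, and $J_{ij}=1$ when they do not. In particular, $J$ is symmetric with zero diagonal. For a constant input $b\in\mathbb R^N$, the activities obey

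$$\dot x_k+x_k=\Big[b_k+\alpha x_k-\beta\sum_l J_{kl}x_l\Big]^+,\tag{2}$$

where $[z]^+=\max\{z,0\}$ and $\alpha,\beta>0$.

The right side is globally Lipschitz, so solutions exist for all time. Since $\dot x_k\ge-x_k$, they never leave the orthant $x\ge0$, which we take as the state space. Neuron $k$ is *active* if $x_k>0$, and *silent* otherwise.

## 2 Stability and energy

Define the energy and, using the symmetry of $J$, its gradient:

$$E(x)=\frac{1-\alpha}{2}\,x^Tx+\frac{\beta}{2}\,x^TJx-b^Tx,\qquad g=\nabla E=(1-\alpha)x+\beta Jx-b.$$

The bracket in Eq. (2) contains $x_k-g_k$, so the dynamics is

$$\dot x_k=-\min\{x_k,g_k\}.\tag{3}$$

This form gives a quick proof of the following standard fact (compare [3]).

**Theorem 1** *For any input $b$, an asymptotically stable steady state $x^*$ of Eq. (2) is a local minimum of $E$ on the orthant.*

**Proof:** Because $x_k\ge0$, the numbers $g_k$ and $\min\{x_k,g_k\}$ never have opposite signs. Hence $\dot E=-\sum_k g_k\min\{x_k,g_k\}\le0$. A trajectory starting near $x^*$ converges to $x^*$, so its starting point has energy at least $E(x^*)$. ∎

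## 3 Permitted sets and degenerate groups

**Definition 1** *A set is* permitted *if, for some input, it is the set of active neurons at an asymptotically stable steady state.*¹ *A permitted set is* spurious *if no group contains it.*

Call a set $P$ *compatible* if $J_{ij}=0$ for all $i,j\in P$. Equivalently, every subset of $P$ with at most two neurons lies in a group.

**Lemma 1** *If $\alpha<1$, every compatible set $P$ is permitted.*

**Proof:** Let $x^*$ be the indicator vector of $P$. Choose $b_k=1-\alpha$ on $P$ and $b_k=-1$ elsewhere. At $x^*$ we have $g_k=0<x_k$ on $P$, and $x_k=0<g_k$ elsewhere, so $x^*$ is a steady state of Eq. (3). The strict inequalities between $x_k$ and $g_k$ persist near $x^*$. There $y=x-x^*$ satisfies exactly

$$\dot y_k=-y_k\quad(k\notin P),\qquad \dot y_k=-(1-\alpha)y_k-\beta\sum_{l\notin P}J_{kl}y_l\quad(k\in P).$$

This linear system is triangular with negative diagonal, so $x^*$ is asymptotically stable. ∎

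A compatible set need not lie in a group. For instance, if the groups are the three pairs in a network of three neurons, the whole network is compatible. The next definition, from [1], describes this situation.

**Definition 2** *The membership $\xi$ is* degenerate *if some set of $n\ge3$ neurons lies in no group, although each of its subsets of size $n-1$ lies in a group.*

**Theorem 2 (Xie, Hahnloser and Seung)** *Let $\alpha<1$ and $\beta>1-\alpha$. Then Eq. (2) has a spurious permitted set if and only if $\xi$ is degenerate.*

The main step is the converse of Lemma 1.

**Lemma 2** *If $\beta>1-\alpha$, every permitted set is compatible.*

**Proof:** Suppose that $i$ and $j$ are active at an asymptotically stable steady state $x^*$, and that $J_{ij}=1$. Let $v=e_i-e_j$, where $e_k$ is the $k$th coordinate vector. For all small $\varepsilon>0$, both points $x^*\pm\varepsilon v$ lie in the orthant. When we average their energies, the terms linear in $\varepsilon$ cancel. Since $v^Tv=2$ and $v^TJv=-2$,

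$$\frac{E(x^*+\varepsilon v)+E(x^*-\varepsilon v)}{2}=E(x^*)+(1-\alpha-\beta)\varepsilon^2<E(x^*).\tag{4}$$

So one of the two points has lower energy than $x^*$, contrary to Theorem 1. ∎

**Proof of Theorem 2:** By the two lemmas, the spurious permitted sets are exactly the compatible sets that lie in no group.

- $\Leftarrow$: Take a set as in Definition 2. Since $n\ge3$, any two of its neurons lie in a subset of size $n-1$, and hence in a group. So the set is compatible, and it lies in no group.

- $\Rightarrow$: Inside a spurious permitted set, take a minimal subset $S$ that lies in no group. Compatibility gives $|S|\ge3$, and minimality puts every proper subset of $S$ in a group. So $\xi$ is degenerate. ∎

## 4 Examples

The proof is complete, and neither example below is needed for it. The first shows that it extends to the boundary of the parameter range. The second shows why linearization alone cannot replace the proof of Lemma 2.

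**Marginal inhibition** Lemma 2, and therefore Theorem 2, also holds when $\beta=1-\alpha>0$. The average in Eq. (4) then equals $E(x^*)$, so by Theorem 1 both points have energy $E(x^*)$ for small $\varepsilon$. The trajectory from $x^*+\varepsilon v$ converges to $x^*$, so its energy is constant. Every product $g_k\min\{x_k,g_k\}$ therefore vanishes along it. As $x_k\ge0$, this forces $\min\{x_k,g_k\}=0$. By Eq. (3) the trajectory never moves, which is a contradiction.

**Silent neurons at threshold** One might try to prove Lemma 2 by ignoring the silent neurons and finding an unstable mode among the active ones. But Definition 1 allows every input, including those that put silent neurons exactly at threshold. An arbitrarily small perturbation can activate such neurons, and in general they can suppress the instability. Consider the nonsymmetric network

$$\begin{aligned}
\dot x_1+x_1&=[\tfrac52-\tfrac32x_2-x_3]^+, &\qquad \dot x_3+x_3&=[x_1-x_2]^+,\\
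\dot x_2+x_2&=[\tfrac52-\tfrac32x_1-x_4]^+, & \dot x_4+x_4&=[x_2-x_1]^+.
\end{aligned}$$

At the steady state $(1,1,0,0)$, the synaptic submatrix of the active pair has the eigenvalue $3/2>1$. Introduce the coordinates $d=x_1-x_2$, $u=x_3-x_4$, $w=x_3+x_4$ and $s=x_1+x_2-2$. Near the steady state,

$$\dot d=\tfrac12d-u,\qquad \dot u=d-u,\qquad \dot w=-w+|d|,\qquad \dot s=-\tfrac52s-w.$$

The linear system for $(d,u)$ has trace $-1/2$ and determinant $1/2$. So $(d,u)$, then $w$, and then $s$ decay exponentially, with bounds proportional to the initial deviation. The steady state is asymptotically stable despite its unstable submatrix.

A proof of Lemma 2 must therefore use some property of the connections to silent neurons. Ours uses their symmetry, through $g=\nabla E$.

The example also bears on the short proof of the eigenvalue criterion in [5, Theorem 1.2], which lowers the inputs of the silent neurons and then linearizes. Lowering those inputs need not preserve stability. Here it leaves $\dot d=d/2$ near the steady state on the plane $x_3=x_4=0$. For nonsymmetric networks, that criterion thus needs the proviso that silent neurons are strictly below threshold, as in [5, Proposition 2.1(ii)]. The criterion for symmetric networks [3, 4] is unaffected.

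## 5 Discussion

The earlier proof shows that a set containing a mutually inhibiting pair is forbidden in three stages. It converts nonlinear stability into a spectral condition, diagonalizes the matrix of the pair, and carries the result to larger sets by interlacing. The analytic work lies in the first stage, which [1] cites, and which must account for neurons at threshold. Theorem 1 and Eq. (4) replace all three stages. They never distinguish neurons at threshold from those below it, and they do not solve the steady state equations. The only stability result that we take as given concerns triangular linear systems. This comparison is with the arguments in [1, 5, 6]; we have not checked the full text of the journal version [2].

Each step has a precedent. The link between stable steady states and quadratic programming is developed in [3, 4], and the triangular form in Lemma 1 appears in [5]. Confining the support of a minimizer to a clique by examining the directions $e_i-e_j$ goes back to [7] and is standard in optimization over the simplex [8, Section 2.3]. As we recall it, the analysis of the competitive layer model in [9] uses a similar energy argument for neurons competing within a column.

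The compatible sets are the cliques of the co-firing graph of [6]. In that language, the last step of our proof is the familiar observation that a simplicial complex is a clique complex exactly when all its minimal nonfaces are pairs. Nondegenerate memberships are the conformal hypergraphs of [10].

## Footnotes

¹ One could instead require only that the set be contained in the active set. Subsets of compatible sets are compatible, so both lemmas and Theorem 2 also hold under that reading.
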